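\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem*{rmk}{Remark}
\newcommand{\eps}{\epsilon}
\newcommand{\X}{\mathcal X}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\DeclareMathOperator{\Beta}{Beta}
\DeclareMathOperator{\Dir}{Dir}
\DeclareMathOperator{\Var}{Var}

\title{Bayesian Adaptive Data Analysis Guarantees\\ from Comparison with a Coin}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Bayesian adaptive data analysis, data can be reused freely when the posterior is concentrated along every query. In 2016, Elder \cite{elder} proved such concentration for Dirichlet priors, under which every counting query is exactly beta distributed. He conjectured similar concentration for four other conjugate models, where there is no such identity.

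We ask whether the beta distribution is in fact the worst case, and show that it is. Take any finite-dimensional exponential family, any prior that is log-concave in the natural parameter, and any $n$ data points. The posterior distribution function of any statistical query crosses that of each $\Beta(\alpha,n-\alpha)$ at most once, from below. In particular, the query is dominated in convex order by the beta distribution of this form with the same mean. The same holds for arbitrary suprema and infima of queries. This proves the four conjectures with explicit constants, gives the same domination for logistic regression, and determines the worst-case error probability per query exactly: it is that of a fair coin.
\end{abstract}

\section{Introduction}

When each question put to a data set is chosen in light of earlier answers, the usual statistical guarantees can fail. Dwork, Feldman, Hardt, Pitassi, Reingold and Roth \cite{dwork} modeled this as a game. A curator holds $n$ samples from an unknown distribution $P$ on a universe $\X$. An analyst asks $q$ \emph{statistical queries}, each the mean $Pf$ of a measurable function $f:\X\to[0,1]$, and the curator must answer all of them to within $\eps$. If the queries are fixed in advance, empirical means fail with probability at most $2qe^{-2n\eps^2}$. This bound rests on an extremal fact: among $[0,1]$-valued random variables with a given mean, a coin flip maximizes the expectation of every convex function \cite{hoeffding}.

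In Elder's Bayesian version of the game \cite{challenges}, $P$ is drawn from a prior known to both players. Some priors defeat the posterior mean, but Elder showed in \cite{elder} that under a Dirichlet prior it is as accurate for adaptive queries as the static bound, up to constants. His proof uses the fact that the posterior law of any event's probability is a beta distribution, which he showed to be subgaussian. For binomial, multinomial, geometric and Poisson data with their conjugate priors, that law is no longer tractable, and he left the corresponding bounds as conjectures.

Later work sharpened the beta and Dirichlet bounds. Marchal and Arbel \cite{marchal} found the optimal variance proxies, Skorski \cite{skorski} proved Bernstein inequalities for the beta distribution, and Perrault et al.\ \cite{perrault} bounded the cumulant generating function of linear functionals of a Dirichlet process. All of these use exact formulas special to those distributions. For general exponential families there are normal approximations to the posterior \cite{fischer}, with errors depending on the model and the data.

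We ask whether the extremal fact behind the static bound has a Bayesian counterpart. \emph{After $n$ observations, can the posterior of a query be more spread out than the posterior of the bias of a coin flipped $n$ times?} For exponential families with conjugate or log-concave priors, we show that it cannot. The comparison is between entire distributions and loses no constant. It holds for every data set, in every dimension, with no bound on the sufficient statistic. It also covers nonlinear queries, such as the best risk attainable in an arbitrary hypothesis class.

The closest results we know of have the Gaussian as their model. They are the isoperimetric inequality of Bakry and Ledoux \cite{bakry} and the convex domination theorem of Harg\'e \cite{harge}, both for strongly log-concave measures. Our proof follows the plan of Bobkov's proof of the former \cite{bobkov}: reduce to a segment by the localization lemma of Lov\'asz and Simonovits \cite{ls}, then compare with a one-dimensional model. The new step is that the query itself splits the partition function into two log-convex parts, whose chords produce a beta distribution. Variance and tail bounds for densities with convex potentials can also be obtained from the Brascamp--Lieb and Pr\'ekopa--Leindler inequalities \cite{bl,bobkovledoux}, but these do not identify an extremal law.

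In section \ref{setup}, we define the priors and queries we consider. In section \ref{main}, we prove the comparison theorem. We use it in section \ref{exact} to find the optimal error probability, and in section \ref{models} to prove Elder's conjectures and treat regression. Section \ref{disc} replaces the coin by other one-parameter models and shows two limits of the theorem. Section \ref{conc} concludes with open problems.

\section{Exponential Families and Query Accuracy}\label{setup}

Let $\mu$ be a nonzero $\sigma$-finite measure on $\X$ and let $T:\X\to\R^d$ be measurable. The associated exponential family is
\[dP_\theta=e^{\langle\theta,T\rangle-\psi(\theta)}\,d\mu,\qquad\psi(\theta)=\log\int e^{\langle\theta,T\rangle}\,d\mu,\]
where $\theta$ ranges over a nonempty open convex set $\Theta\subset\R^d$ on which $\psi$ is finite.

\begin{defn}A probability distribution on $\Theta$ has \emph{strength} $s\ge0$ if it has a density $h(\theta)e^{-s\psi(\theta)}$ with $h$ log-concave.\end{defn}

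Every log-concave density in $\theta$, such as a Gaussian or Laplace prior, has strength $0$. The conjugate prior of Diaconis and Ylvisaker \cite{dy}, proportional to $e^{\langle v,\theta\rangle-s\psi(\theta)}$, has strength $s$. Observing a point $\xi\in\X$ multiplies the density by $e^{\langle\theta,T(\xi)\rangle-\psi(\theta)}$. Hence a prior of strength $s_0$ becomes a posterior of strength $s_0+n$ after any $n$ samples.

We give the analyst a larger set of queries than usual.

\begin{defn}A \emph{minimax query} is a function $Z(\theta)=\sup_{i\in I}\inf_{j\in J}P_\theta f_{ij}$, where $I$ and $J$ are arbitrary nonempty sets and each $f_{ij}:\X\to[0,1]$ is measurable.\end{defn}

We need only one property of these queries: on any two parameters, they agree with a statistical query.

\begin{prop}\label{twopoint}For any minimax query $Z$ and any $\theta,\theta'\in\Theta$, there is an $f:\X\to[0,1]$ with $P_\theta f=Z(\theta)$ and $P_{\theta'}f=Z(\theta')$. In particular, $Z$ is continuous.\end{prop}
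\begin{proof}Let $C=\{(P_\theta f,P_{\theta'}f):0\le f\le1\}$. This set is convex and contains the diagonal of $[0,1]^2$. It is compact because $\{0\le f\le1\}$ is weak-$*$ compact in $L^\infty(\mu)$.

Suppose $(x,y),(x',y')\in C$ with $x\ge x'$ and $y\le y'$. If $y'\le x$, then $(x,y')$ lies between $(x,y)$ and $(x,x)$. Otherwise it lies between $(x',y')$ and $(y',y')$. So $C$ is closed under coordinatewise maxima, and under minima by replacing $f$ with $1-f$. Being closed, it is also closed under arbitrary suprema and infima, and so contains $(Z(\theta),Z(\theta'))$.

It follows that $|Z(\theta)-Z(\theta')|$ is at most the total variation distance between $P_\theta$ and $P_{\theta'}$. This tends to $0$ as $\theta'\to\theta$ by Scheff\'e's lemma.\end{proof}

As in \cite{elder}, a bound that holds for every query makes adaptivity harmless.

\begin{prop}\label{union}Fix the data. Suppose the curator assigns to each query an answer that is off by more than $\eps$ with posterior probability at most $\delta$. Then $q$ adaptive queries produce such an error with posterior probability at most $q\delta$, even if the analyst sees the data.\end{prop}
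\begin{proof}Condition also on the analyst's randomness. The $q$ queries are then determined, and $\theta$ still follows the posterior. Apply a union bound.\end{proof}

\section{Beta Posteriors as the Worst Case}\label{main}

Fix $s>0$. For $0<\alpha<s$, write $F_\alpha$ for the distribution function of $\Beta(\alpha,s-\alpha)$, whose density is proportional to $z^{\alpha-1}(1-z)^{s-\alpha-1}$.

\begin{thm}\label{crossing}Let $\nu$ have strength $s>0$, let $Z$ be a minimax query, and let $F(x)=\nu(Z\le x)$. For all $0<\alpha<s$ and $0<x<y<1$,
\[F(x)\ge F_\alpha(x)\quad\Longrightarrow\quad F(y)\ge F_\alpha(y).\]\end{thm}

\begin{rmk}For a coin with bias $p$, we have $\theta=\log\frac p{1-p}$ and $\psi=-\log(1-p)$. If $p\sim\Beta(\alpha,s-\alpha)$, then $\theta$ has density proportional to $p^\alpha(1-p)^{s-\alpha}=e^{\alpha\theta-s\psi}$. The query $Z=p$ therefore attains equality for every $s,\alpha,x,y$.\end{rmk}

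We first derive the consequences for concentration. Recall that $Z$ is \emph{$\sigma^2$-subgaussian} if $\E e^{\lambda(Z-\E Z)}\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$. We read $\Beta(0,s)$ and $\Beta(s,0)$ as point masses at $0$ and $1$.

\begin{cor}\label{convex}In the setting of Theorem \ref{crossing}, let $\bar z=\E Z$ and $B\sim\Beta(s\bar z,s(1-\bar z))$. Then $B$ dominates $Z$ in convex order:
\[\E\,\Phi(Z)\le\E\,\Phi(B)\qquad\text{for every continuous convex }\Phi:[0,1]\to\R.\]
In particular, $\Var[Z]\le\frac{\bar z(1-\bar z)}{s+1}$ and $Z$ is $\frac1{4(s+1)}$-subgaussian.\end{cor}
\begin{proof}This is the cut criterion of Karlin and Novikoff \cite{karlin}. We may assume $0<\bar z<1$. The function $F-F_{s\bar z}$ has integral $0$ on $(0,1)$. By Theorem \ref{crossing}, once it is nonnegative it stays nonnegative. Hence for all $t\in[0,1]$,
\[\E(B-t)_+-\E(Z-t)_+=\int_t^1(F-F_{s\bar z})\ge0.\]
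Up to an affine function, $\Phi$ is a uniform limit of nonnegative combinations of the functions $(z-t)_+$, which proves the domination. The last claim follows because $\Beta(\alpha,\beta)$ is $\frac1{4(\alpha+\beta+1)}$-subgaussian \cite[Theorem 1]{marchal}.\end{proof}

The constant is optimal, since it is the variance of $\Beta(s/2,s/2)$. The finer bounds on the beta moment generating function in \cite{marchal,skorski,perrault} pass to $Z$ in the same way. The Chernoff bound and Proposition \ref{union} now give the static guarantee, including its constant.

\begin{cor}\label{mean}Under a prior of strength $s_0$, given any $n\ge1$ samples, the curator who answers each of $q$ adaptive minimax queries with its posterior mean fails with posterior probability at most $2qe^{-2(n+s_0+1)\eps^2}$.\end{cor}

\subsection{Proof on a Segment}

Fix $0<x<y<1$. For real $\gamma$, define
\[M_\gamma(t,t')=\int_t^{t'}z^{\gamma-1}(1-z)^{s-\gamma-1}\,dz,\qquad L(\gamma)=\frac{M_\gamma(0,x)}{M_\gamma(x,y)},\qquad R(\gamma)=\frac{M_\gamma(y,1)}{M_\gamma(x,y)},\]
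allowing the value $+\infty$. Raising $\gamma$ multiplies the integrand by an increasing function of $z$. So $L$ is nonincreasing and $R$ is nondecreasing. For the same reason, $F_\alpha(x)$ and $F_\alpha(y)$ are strictly decreasing in $\alpha$, and they move continuously from $1$ to $0$.

For $0<u<1$, let $\alpha(u)$ be the solution of $F_\alpha(x)=u$. Let $g(u)$ be the mass that this beta distribution gives to $(x,y)$, so that
\begin{equation}\label{g}g(u)=F_{\alpha(u)}(y)-u=\frac u{L(\alpha(u))}=\frac{1-u}{1+R(\alpha(u))}.\end{equation}
Set $g(0)=0$ and extend $g$ to $\R$ with period $1$. The first expression in \eqref{g} shows that $u+g(u)$ is nondecreasing on $[0,1]$. We also have
\begin{equation}\label{subadd}g(u+v)\le g(u)+g(v)\qquad\text{for all }u,v\in\R.\end{equation}
Indeed, the second expression shows that $g(u)/u$ is nonincreasing on $(0,1]$, which gives \eqref{subadd} when $u,v\ge0$ and $u+v\le1$. The third shows that $g(-u)/u$ is nonincreasing on $(0,1]$, which gives it when $u,v\le0$ and $u+v\ge-1$. Modulo $1$, these cases cover all pairs.

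Now let $\theta_t=(1-t)\theta_0+t\theta_1$ be a segment in $\Theta$, and write $Z(t)=Z(\theta_t)$. Consider a probability density
\begin{equation}\label{needle}\rho(t)=e^{-V(t)-s\psi(\theta_t)},\qquad V:[0,1]\to\R\text{ convex}.\end{equation}
We write $\rho$ for the measure as well, and $G$ for its distribution function.

\begin{prop}\label{segment}If $u=\rho(Z\le x)$, then $\rho(Z\ge y)\le1-u-g(u)$.\end{prop}

The function $Z$ need not be monotone along the segment. The key lemma charges it for each passage between $x$ and $y$.

\begin{lem}\label{gap}If $t<t'$, $Z(t)=x$ and $Z(t')=y$, then $G(t')-G(t)\ge g(G(t))$.\end{lem}

\begin{proof}[Proof of Proposition \ref{segment}]Call $(t,t')$ a \emph{passage} if $x<Z<y$ on it and $\{Z(t),Z(t')\}=\{x,y\}$. Passages are disjoint, and there are finitely many by uniform continuity. Removing them from $[0,1]$ leaves finitely many closed intervals, possibly single points. None of these meets both $\{Z\le x\}$ and $\{Z\ge y\}$, since it would then contain a passage. Let $[t_i,t_i']$ be those that meet $\{Z\le x\}$, and let $u'\ge u$ be their total mass.

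If $t_i'<1$, a passage begins at $t_i'$ and $Z(t_i')=x$. By Lemma \ref{gap}, its mass is at least $g(G(t_i'))$. If $t_i>0$, the lemma for the reversed segment shows that the passage ending at $t_i$ has mass at least $g(1-G(t_i))=g(-G(t_i))$. These quantities vanish when $t_i'=1$ and $t_i=0$, respectively. No passage is counted twice, because $Z=x$ at only one of its ends. By \eqref{subadd}, the passages have total mass at least
\[\sum_i\big(g(G(t_i'))+g(-G(t_i))\big)\ge g\Big(\sum_i\big(G(t_i')-G(t_i)\big)\Big)=g(u').\]
The set $\{Z\ge y\}$ avoids both the passages and the intervals $[t_i,t_i']$. Its mass is therefore at most $1-u'-g(u')\le1-u-g(u)$.\end{proof}

\begin{proof}[Proof of Lemma \ref{gap}]Put $u=G(t)$ and $w=G(t')-G(t)>0$. We may assume $u>0$. By Proposition \ref{twopoint}, choose $f$ with $P_{\theta_t}f=x$ and $P_{\theta_{t'}}f=y$. Define
\[a(r)=\log\int fe^{\langle\theta_r,T\rangle}\,d\mu,\qquad b(r)=\log\int(1-f)e^{\langle\theta_r,T\rangle}\,d\mu.\]
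These are finite on $[0,1]$ because $0<x<1$, and convex by H\"older's inequality. Moreover,
\[\rho=e^{-V}(e^a+e^b)^{-s}.\]
Let $\bar V,\bar a,\bar b$ be the affine functions on $\R$ that agree with $V,a,b$ at $t$ and $t'$, and put $\bar\rho=e^{-\bar V}(e^{\bar a}+e^{\bar b})^{-s}$. A convex function lies below such a line between the two points and above it elsewhere. Thus
\begin{equation}\label{chord}\rho\ge\bar\rho\ \text{ on }[t,t'],\qquad\rho\le\bar\rho\ \text{ on }[0,1]\setminus[t,t'].\end{equation}

The substitution $z=e^{\bar a}/(e^{\bar a}+e^{\bar b})$ sends $t$ to $x$ and $t'$ to $y$. Since $\log\frac z{1-z}=\bar a-\bar b$ is affine in $r$, it is an increasing bijection from $\R$ to $(0,1)$, with $dr\propto\frac{dz}{z(1-z)}$. The affine function $-\bar V-s\bar b$ equals $\gamma\log\frac z{1-z}$ plus a constant, for some real $\gamma$. Therefore
\[\bar\rho(r)\,dr=e^{-\bar V-s\bar b}(1-z)^s\,dr\propto z^{\gamma-1}(1-z)^{s-\gamma-1}\,dz,\]
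and \eqref{chord} gives
\begin{equation}\label{ratios}\frac uw\le L(\gamma),\qquad\frac{1-u-w}w\le R(\gamma).\end{equation}
If $\gamma\ge\alpha(u)$, the first inequality gives $w\ge u/L(\alpha(u))$. If $\gamma\le\alpha(u)$, the second gives $w\ge(1-u)/(1+R(\alpha(u)))$. By \eqref{g}, both bounds equal $g(u)$.\end{proof}

\subsection{Reduction to a Segment}

The dimension is removed by the following result.

\begin{lem}[Localization lemma, Lov\'asz and Simonovits \cite{ls}]Let $H_1,H_2$ be lower semicontinuous integrable functions on $\R^d$ with positive integrals. Then there are $\theta_0,\theta_1\in\R^d$ and an affine function $\ell:[0,1]\to[0,\infty)$ such that
\[\int_0^1H_i((1-t)\theta_0+t\theta_1)\,\ell(t)^{d-1}\,dt>0\qquad\text{for }i=1,2.\]\end{lem}

\begin{proof}[Proof of Theorem \ref{crossing}]Suppose that $F(x)\ge F_\alpha(x)$ but $F(y)<F_\alpha(y)$. Increasing first $\alpha$ and then $x$ by small amounts, we obtain
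\[\nu(Z<x)>u:=F_\alpha(x),\qquad\nu(Z>y)>v:=1-F_\alpha(y).\]
With $g$ defined from these $x$ and $y$, we have $v=1-u-g(u)$.

Replace $\Theta$ by the interior of the convex set $\{h>0\}$. This discards a $\nu$-null set and makes $h$ positive and continuous. The cutoffs
\[\chi_k(\theta)=\big(\min\{1,\ k\operatorname{dist}(\theta,\R^d\setminus\Theta)-1,\ k-|\theta|\}\big)_+\]
are continuous, have compact support in $\Theta$, and increase to $1$ on $\Theta$. They are log-concave because the minimum is concave on $\Theta$. Put $W=\chi_khe^{-s\psi}$, extended by zero to a continuous function on $\R^d$, and
\[H_1=(1_{\{Z<x\}}-u)W,\qquad H_2=(1_{\{Z>y\}}-v)W.\]
These are lower semicontinuous because $Z$ is continuous. For large $k$ their integrals are positive, so the localization lemma applies.

The resulting weight $\ell(t)^{d-1}W(\theta_t)$ is positive on an interval. Pass to a compact subinterval on which both integrals remain positive, and reparametrize it by $[0,1]$. Since $\ell^{d-1}$, $\chi_k$ and $h$ are log-concave, the normalized weight is a density $\rho$ of the form \eqref{needle}. It satisfies $\rho(Z<x)>u$ and $\rho(Z>y)>1-u-g(u)$. As $u+g(u)$ is nondecreasing, this contradicts Proposition \ref{segment}.\end{proof}

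\section{The Optimal Error Probability}\label{exact}

Corollary \ref{mean} uses only moment generating functions. The crossing property itself gives an exact answer. For $0<\eps<\frac12$, define
\[\delta_s(\eps)=\Pr\left[\left|B-\tfrac12\right|>\eps\right],\qquad B\sim\Beta(s/2,s/2).\]

\begin{thm}\label{optimal}If $\nu$ has strength $s\ge2$, then every minimax query $Z$ has an answer $c$ with $\nu(|Z-c|>\eps)\le\delta_s(\eps)$.\end{thm}

\begin{cor}Suppose the posterior has strength $s\ge2$. Then some curator fails on $q$ adaptive minimax queries with posterior probability at most $q\delta_s(\eps)$. For some posterior of strength $s$, every curator fails on $q$ fixed counting queries with probability at least $1-(1-\delta_s(\eps))^q$.\end{cor}
\begin{proof}The upper bound follows from Proposition \ref{union}. For the lower bound, let each sample consist of one flip of each of $q$ coins, and let the biases be independent $\Beta(s/2,s/2)$ variables. This distribution has strength $s$, and arises from a symmetric conjugate prior and balanced data. Ask for the $q$ biases. For $s\ge2$ their density is symmetric and unimodal, so no interval of length $2\eps$ has mass above $1-\delta_s(\eps)$.\end{proof}

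The two bounds coincide for $q=1$, and their ratio tends to $1$ as $q\delta_s(\eps)\to0$. To prove Theorem \ref{optimal}, we need to know that the fair coin is the hardest coin. Put $w=2\eps$.

\begin{lem}\label{fair}For $s\ge2$, there is a continuous map $x\mapsto\alpha_x$ from $[0,1-w]$ to $[1,s-1]$ such that $F_{\alpha_x}(x+w)-F_{\alpha_x}(x)\ge1-\delta_s(\eps)$.\end{lem}

\begin{proof}[Proof of Theorem \ref{optimal}]Consider two subsets of $[0,1-w]$:
\[S_1=\{x:\nu(Z<x)\le F_{\alpha_x}(x)\},\qquad S_2=\{x:\nu(Z\le x+w)\ge F_{\alpha_x}(x+w)\}.\]
Both are closed, since $\nu(Z<x)$ is lower semicontinuous in $x$ and $\nu(Z\le x)$ is upper semicontinuous. We have $0\in S_1$ and $1-w\in S_2$. By Theorem \ref{crossing}, an interior point outside $S_1$ lies in $S_2$. The interval is connected, so some $x$ lies in both sets. For this $x$, Lemma \ref{fair} gives $\nu(x\le Z\le x+w)\ge1-\delta_s(\eps)$. Take $c=x+\eps$.\end{proof}

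\begin{proof}[Proof of Lemma \ref{fair}]Let $N=s-2$. For $0<r<1$, the density of $\Beta(1+Nr,1+N(1-r))$ is proportional to $e^{-Nk_r}$, where
\[k_r(z)=r\log\frac rz+(1-r)\log\frac{1-r}{1-z},\qquad k_r'(z)=\frac{z-r}{z(1-z)}.\]
For $0<v<1$, let $[r-a,r+b]$ be the sublevel set of $k_r$ of length $a+b=v$, and let $K_r(v)$ be its level. The sublevel set of length $w$ has probability
\begin{equation}\label{level}\int_0^we^{-NK_r(v)}\,dv\Big/\int_0^1e^{-NK_r(v)}\,dv.\end{equation}
For $r=\frac12$ this is $1-\delta_s(\eps)$. To show that \eqref{level} is smallest there, it suffices to show that $K_r-K_{1/2}$ is nondecreasing. Implicit differentiation gives
\[\frac1{K_r'(v)}=\frac{(r-a)(1-r+a)}a+\frac{(r+b)(1-r-b)}b=\frac{r(1-r)v}{ab}-v,\]
which equals $\frac1v-v$ when $r=\frac12$. So we need $r(1-r)\le\frac av\left(1-\frac av\right)$. By symmetry assume $r\le\frac12$. It is then enough to prove $rv\le a\le v/2$.

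Comparing derivatives shows that $k_r(r-t)\ge k_r(r+t)$ for $0<t<r$. Hence $a\le b$, which is the upper bound. For the lower bound, put $\kappa=(1-r)/r\ge1$. For $0<t<1$,
\[\frac d{dt}k_r(r-rt)=\frac t{(1-t)(\kappa+t)}\le\frac t{(1-t)(\kappa^{-1}+t)}=\frac d{dt}k_r(r+(1-r)t).\]
If $a<rv$, then $b>(1-r)v$, and we would get the contradiction
\[k_r(r-a)<k_r(r-rv)\le k_r(r+(1-r)v)<k_r(r+b).\]

Finally, for $0<x<1-w$, the interval $[x,x+w]$ is a sublevel set of $k_r$ when
\[r\log\frac{x+w}x=(1-r)\log\frac{1-x}{1-x-w}.\]
The solution $r(x)$ is continuous, and tends to $0$ and $1$ at the two ends. Set $\alpha_x=1+Nr(x)$. The required inequality extends to the endpoints by continuity.\end{proof}

\section{Conjugate Priors and Regression}\label{models}

Section 5.2 of \cite{elder} conjectures four variance proxies up to constants. All four follow by computing a strength.

\begin{cor}In each model below, the probability of any event, and indeed any minimax query, is subgaussian with the stated variance proxy.
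\begin{enumerate}
\item Binomial with $m$ trials and $p\sim\Beta(\alpha,\beta)$: $\ \frac m{4(\alpha+\beta+m)}$.
\item Multinomial with $m$ trials and $p\sim\Dir(\alpha_1,\dotsc,\alpha_k)$: $\ \frac m{4(\alpha_1+\dotsb+\alpha_k+m)}$.
\item Geometric, with masses $p(1-p)^j$ for $j\ge0$, and $p\sim\Beta(\alpha,\beta)$: $\ \frac1{4\alpha}$.
\item Poisson, with mean $\lambda$ gamma distributed with shape $\alpha$ and rate $\beta$: $\ \frac1{4(\beta+1)}$.
\end{enumerate}\end{cor}
\begin{proof}Changing variables to the natural parameter gives the following.
\[\begin{array}{l|cccc}
&\theta&\psi&\text{density of }\theta\text{, up to a constant}&s\\\hline
\text{multinomial}&(\log(p_i/p_k))_{i<k}&-m\log p_k&\prod_ip_i^{\alpha_i}&\sum_i\alpha_i/m\\
\text{geometric}&\log(1-p)&-\log p&p^{\alpha-1}(1-p)^\beta&\alpha-1\\
\text{Poisson}&\log\lambda&\lambda&\lambda^\alpha e^{-\beta\lambda}&\beta
\end{array}\]
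Each density has the form $e^{\langle v,\theta\rangle-s\psi}$, and the binomial is the case $k=2$. Apply Corollary \ref{convex}. The only case left is the geometric with $\alpha\le1$, where we use that every $[0,1]$-valued random variable is $\frac14$-subgaussian \cite{hoeffding}.\end{proof}

\begin{rmk}The martingale method of \cite{elder} succeeds when each sample moves the posterior mean by $O(1/n)$. That can fail here. In the Poisson model the posterior mean of $P_\theta\{0\}$ is $(\beta/(\beta+1))^\alpha$ in terms of the current parameters, and one very large sample sends it almost to zero.\end{rmk}

The case $m=1$ extends Elder's Dirichlet theorem to nonlinear queries. For example, let $p$ be Dirichlet with parameters summing to $s$, and let $\mathcal F$ be any class of $[0,1]$-valued losses. Then the optimal risk $\inf_{f\in\mathcal F}\sum_ip_if(i)$ is dominated in convex order by a beta distribution with parameters summing to $s$, however large $\mathcal F$ is.

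Convex domination also survives when the observations are not identically distributed. Suppose the $i$th observation comes from its own family $dP_\theta^{(i)}=e^{\langle\theta,T_i\rangle-\psi_i(\theta)}\,d\mu_i$ on $\X_i$, independently given a shared parameter $\theta$. This includes logistic and Poisson regression with arbitrary fixed covariates.

\begin{cor}\label{glm}Let $Z=\frac1n\sum_{i=1}^nP^{(i)}_\theta f_i$ with $f_i:\X_i\to[0,1]$. Under a log-concave prior density and any $n$ observations, the posterior law of $Z$ is dominated in convex order by $\Beta(n\bar z,n(1-\bar z))$, where $\bar z$ is its mean.\end{cor}
\begin{proof}The posterior density is $h(\theta)e^{-\sum_i\psi_i(\theta)}$ with $h$ log-concave. On the disjoint union of the $\X_i$, take the exponential family with density proportional to $e^{\eta_i+\langle\theta,T_i\rangle}$ on $\X_i$. Its parameters are $\theta$ and $\eta_1,\dotsc,\eta_{n-1}$, and we set $\eta_n=0$. Its log-partition function is $\Psi=\log\sum_ie^{\eta_i+\psi_i(\theta)}$, and it gives $\X_i$ the mass $w_i=e^{\eta_i+\psi_i(\theta)-\Psi}$.

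Draw $\theta$ from the posterior, and independently draw $w$ uniformly from the simplex. Given $\theta$, the vector $\eta$ is a translate of $(\log(w_i/w_n))_{i<n}$, so it has density $(n-1)!\prod_iw_i$. The joint density of $(\theta,\eta)$ is therefore proportional to
\[h(\theta)e^{-\sum_i\psi_i(\theta)}\prod_iw_i=h(\theta)e^{\sum_i\eta_i}e^{-n\Psi},\]
which has strength $n$. Corollary \ref{convex} applies to the statistical query $\sum_iw_iP^{(i)}_\theta f_i$. Its conditional mean given $\theta$ is $Z$, so Jensen's inequality finishes the proof.\end{proof}

\section{Discussion}\label{disc}

We first isolate what the proof uses about the coin, and then examine two natural attempts to strengthen the theorem.

\subsection{Other Comparison Models}

For $\lambda\in\R\setminus\{0,1\}$, write $D_\lambda(P,P')=\frac1{\lambda(\lambda-1)}\log\int(dP'/dP)^\lambda\,dP$, a rescaled R\'enyi divergence. By Jensen's inequality, it cannot increase when $P$ and $P'$ are replaced by the laws of a statistic. Let $Q_\eta$ be a one-parameter exponential family with strictly convex log-partition function $\varphi$, and let $I$ be the interior of the interval where $\varphi$ is finite.

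\begin{thm}\label{general}Let $\nu$ have strength $s>0$. Let $Z:\Theta\to I$ be continuous and satisfy
\[D_\lambda(Q_{Z(\theta)},Q_{Z(\theta')})\le D_\lambda(P_\theta,P_{\theta'})\qquad\text{for all }\theta,\theta',\lambda.\]
Then the implication in Theorem \ref{crossing} holds for all $x<y$ in $I$, with $F_\alpha$ the distribution function of any proper conjugate prior proportional to $e^{\alpha\eta-s\varphi(\eta)}$.\end{thm}
\begin{proof}Define $M_\gamma$, $L$ and $R$ using the integrand $e^{\gamma\eta-s\varphi(\eta)}$ on $I$. As before, $L$ is nonincreasing and $R$ is nondecreasing. The $\alpha$ that give proper priors form an interval containing $s\varphi'(x)$. It is open because integrable log-concave functions decay exponentially. As $\alpha$ increases to its upper end, the integral of $e^{\alpha(\eta-x)-s\varphi(\eta)}$ over $\eta>x$ diverges by monotone convergence, while the integral over $\eta<x$ decreases. The lower end is symmetric. So $F_\alpha(x)$ again decreases continuously and strictly from $1$ to $0$, and \eqref{g} and \eqref{subadd} hold.

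The coin's only other role was in proving \eqref{ratios}. In an exponential family,
\[\lambda(\lambda-1)D_\lambda(P_\theta,P_{\theta'})=\psi((1-\lambda)\theta+\lambda\theta')-(1-\lambda)\psi(\theta)-\lambda\psi(\theta').\]
In the setting of Lemma \ref{gap}, let $\eta_r$ be affine in $r$ with $\eta_t=x$ and $\eta_{t'}=y$. Let $l$ be the affine function that agrees with $\psi(\theta_r)-\varphi(\eta_r)$ at $t$ and $t'$. By the identity above, the hypothesis says that $\psi(\theta_r)\le\varphi(\eta_r)+l(r)$ on $[t,t']$, with the reverse inequality outside. Hence \eqref{chord} holds for $\bar\rho(r)=e^{-\bar V(r)-sl(r)-s\varphi(\eta_r)}$, which is proportional to $e^{\gamma\eta_r-s\varphi(\eta_r)}$ for some $\gamma$. This gives \eqref{ratios}, and the rest of section \ref{main} applies unchanged.\end{proof}

For Gaussian location families with identity covariance, the hypothesis says that $Z$ is $1$-Lipschitz, and we recover the Bakry--Ledoux inequality on $\R^d$. The scale family gives a less familiar example.

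\begin{cor}Let $K$ be a $d\times d$ Wishart matrix with $k>d+1$ degrees of freedom and any positive definite scale matrix, and let $Z$ be its $j$th largest eigenvalue. Then $Z/\E Z$ is dominated in convex order by $\chi^2_{k-d+1}/(k-d+1)$.\end{cor}
\begin{proof}For $P_K=N(0,K^{-1})$, we have $\psi=-\frac12\log\det K$ up to a constant, so the Wishart law has strength $s=k-d-1$. For $Q_\eta=N(0,1/\eta)$, the conjugate priors $\eta^{s/2}e^{\alpha\eta}$ are the laws of the multiples of $\chi^2_{k-d+1}$.

By the Courant--Fischer theorem, $Z(K')/Z(K)$ lies between the extreme values of $v^\top K^{-1}v/v^\top K'^{-1}v$, so it equals this ratio for some $v$. After rescaling $v$, the statistic $\langle v,\cdot\rangle$ has law $Q_{Z(K)}$ under $P_K$ and law $Q_{Z(K')}$ under $P_{K'}$. Thus Theorem \ref{general} applies, and convex domination follows as in Corollary \ref{convex}.\end{proof}

\subsection{Limits of the Comparison}

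One might hope to weaken the hypothesis on the prior. Already for a coin with a smooth prior, it is necessary.

\begin{prop}Let a coin's natural parameter have prior density $he^{-s_0\psi}$, with $h$ positive and twice continuously differentiable. Suppose that after every data set, of every size $n\ge1$, the bias satisfies the conclusion of Theorem \ref{crossing} with $s=s_0+n$. Then $h$ is log-concave.\end{prop}
\begin{proof}Otherwise $\log h$ is strictly convex on an open interval $J$. Choose $t<t'$ in $J$, corresponding to biases $x<y$. Let $l$ be the affine function that agrees with $\log h$ at $t$ and $t'$. Then $h<e^l$ on $(t,t')$ and $h>e^l$ on $J\setminus[t,t']$.

Take $k$ heads in $n$ flips, with $n\to\infty$ and $k/n\to(x+y)/2$. The weight $e^{k\theta-s\psi(\theta)}$ has logarithmic derivative at least $cn$ to the left of $t$ and at most $-cn$ to the right of $t'$, for some $c>0$. When we integrate $h-e^l$ against this weight over either half-line, the contribution from outside $J$ is therefore exponentially smaller than the positive contribution from inside $J$. Both integrals are positive for large $n$.

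Let $u$ and $w$ be the posterior masses of $(-\infty,t]$ and $(t,t')$, and let $\gamma$ be $k$ plus the slope of $l$. We have shown that $u/w>L(\gamma)$ and $(1-u-w)/w>R(\gamma)$. By assumption $w\ge g(u)$, so \eqref{g} gives $L(\alpha(u))>L(\gamma)$ and $R(\alpha(u))>R(\gamma)$. The first forces $\alpha(u)<\gamma$ and the second forces $\alpha(u)>\gamma$, a contradiction.\end{proof}

One might also hope to compare several events at once, with the Dirichlet distribution in place of the beta. This is false.

\begin{prop}There is a conjugate prior of strength $1$ on a three-point universe for which the vector $P_\theta$ is not dominated in convex order by the Dirichlet distribution with the same mean and parameters summing to $1$.\end{prop}
\begin{proof}Take the binomial with two trials and $p$ uniform. The mean of $P_\theta$ is uniform on $\{0,1,2\}$, so the candidate is $(D_0,D_1,D_2)\sim\Dir(\frac13,\frac13,\frac13)$. The query $f(j)=j/2$ takes the value $p$ on $P_\theta$ and the value $Y=\frac12D_1+D_2$ on $D$. Both have mean $\frac12$ and variance $\frac1{12}$, so
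\[\int_0^1\big(\E(Y-t)_+-\E(p-t)_+\big)\,dt=\tfrac12(\E Y^2-\E p^2)=0.\]
Domination would make the integrand nonnegative, hence zero, and the two laws would be equal. But the fourth central moments of $p$ and $Y$ are $\frac1{80}$ and $\frac1{72}$.\end{proof}

\section{Conclusion}\label{conc}

The beta distribution entered Bayesian adaptive data analysis as the case that could be computed. Theorem \ref{crossing} shows that it is also the worst case across exponential families with priors log-concave in the natural parameter. Every bound on a convex moment of the beta distribution thus applies to all of these posteriors. By Theorem \ref{optimal}, their worst-case failure probability under adaptive queries is, to first order, that of independent fair coins under static ones.

Two questions remain open. The proof of Corollary \ref{glm} averages over random weights, which is exact only for linear queries, and we do not know whether its conclusion holds for minimax queries. We also do not know what should replace the Dirichlet distribution in a joint comparison for several events.

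\end{document}
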